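\documentclass{amsart}
\usepackage{amssymb,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\etop}{\eta_{\mathrm{top}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newcommand{\step}[2]{\smallskip\noindent\emph{Step #1: #2.}}

\title[Sampling with exponentially many wells]{Sampling Gibbs measures with exponentially many wells by reheating}
\author{Claude}
\date{Autonomous unpublished manuscript}

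\begin{document}

\begin{abstract}
Annealed sequential Monte Carlo (ASMC) is known to sample multi-well Gibbs measures on $\R^d$ in time polynomial in the inverse temperature $1/\eta$, with constants whose dependence on $d$ was left open. We show that this dependence can be exponential. On a product of $d$ double wells of nearly equal depth, ASMC, simulated tempering and parallel tempering need time $\exp(c\min\{d,1/\eta\})$. We then show that a different use of the same Langevin dynamics is polynomial in both $d$ and $1/\eta$. The algorithm is Neal's tempered transitions, with a top temperature of order at most $1/\log d$. For every energy with bounded local interactions and uniformly nondegenerate critical points, its relaxation time is at most a polynomial in $d$ and $\log(1/\eta)$ times that of a Metropolis chain that hops directly between nearby local minima. The number of wells may be exponential in $d$, and nothing is assumed about their masses at intermediate temperatures.
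\end{abstract}

\maketitle

\section{Introduction}

We show that repeatedly heating and cooling one Langevin particle samples a large class of multimodal distributions on $\R^d$ at a cost that is polynomial in the dimension as well as in the inverse temperature. Han, Iyer and Slep\v{c}ev~\cite{HIS25} proved on the torus, and Han~\cite{Han25} on $\R^d$, that Annealed Sequential Monte Carlo (ASMC) is polynomial in the inverse temperature. Their constants depend on $d$ in a way that is not explicit, and in~\cite{Han25} they are exponential in the number of wells. An energy with local interactions can have $2^d$ wells, and we prove that ASMC can then be exponentially slow. The purpose of this paper is to overcome that obstruction using only the energy and its gradient.

\subsection{Informal statement of the main results}

Given $U\colon\R^d\to\R$ and a temperature $\epsilon>0$, let
\[
\pi_\epsilon(x)=\frac{1}{Z_\epsilon}e^{-U(x)/\epsilon},\qquad Z_\epsilon=\int e^{-U/\epsilon}\,dx .
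\]
This measure is reversible for the Langevin diffusion
\begin{equation}\label{e:Langevin}
dY_{\epsilon,t}=-\nabla U(Y_{\epsilon,t})\,dt+\sqrt{2\epsilon}\,dB_t .
\end{equation}
We want to sample from $\pi_\eta$ for small $\eta$. As in~\cite{Han25}, time complexity means the total time for which~\eqref{e:Langevin} is simulated. Section~\ref{s:euler} converts this into a number of gradient evaluations.

Algorithm~\ref{a:reheat} is the method of tempered transitions of Neal~\cite{Nea96}, with Langevin moves. The method is normally run with a top temperature at which the dynamics mixes globally. We choose it so low that a typical cycle crosses no barrier at all, and call this \emph{reheating}.

\begin{algorithm}[htb]
\caption{Reheating, to sample from $\pi_\eta$.}\label{a:reheat}
\begin{algorithmic}[1]
\Require Temperature $\eta$, energy $U$, initial point $x$.
\item[\textbf{Tunable parameters:}] Top temperature $\etop$, number of levels $M$, level running time $T$, number of iterations $n$. Put $\eta_k=\eta(\etop/\eta)^{k/M}$ and $\beta_k=1/\eta_k$.
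\State Update $x$ by running $Y_{\eta,\cdot}$ for time $1$.
\For{$n$ iterations}
\State With probability $1/2$, update $x$ by running $Y_{\eta,\cdot}$ for time $T$, and go to the next iteration. Otherwise put $x_0=x$.
\State For $k=1,\dots,M$, run $Y_{\eta_k,\cdot}$ for time $T$ from $x_{k-1}$ to obtain $x_k$.
\State Put $y_M=x_M$. For $k=M,\dots,1$, run $Y_{\eta_k,\cdot}$ for time $T$ from $y_k$ to obtain $y_{k-1}$.
\State Replace $x$ by $y_0$ with probability
\begin{equation}\label{e:accept}
\min\Big\{1,\ \exp\Big(\sum_{k=0}^{M-1}(\beta_k-\beta_{k+1})\big(U(x_k)-U(y_k)\big)\Big)\Big\}.
\end{equation}
\EndFor
\State \Return $x$.
\end{algorithmic}
\end{algorithm}

Give each local minimum of $U$ the $\pi_\eta$-mass of its well. Let $\gamma_R$ be the spectral gap of the Metropolis chain that jumps between local minima at Euclidean distance at most $R$. This chain does not see the barriers between neighbouring wells.

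\begin{theorem}\label{t:intro1}
Suppose $U$ has bounded local interactions and uniformly nondegenerate critical points, and $\eta\le c/\log(2d)$. Choose
\[
M\approx d\log^2\frac1\eta,\qquad T\approx\log\frac d\eta,\qquad \frac1\etop\approx\log\Big(d\log\frac1\eta\Big).
\]
Then for every $R>0$ the relaxation time of Algorithm~\ref{a:reheat}, measured in simulated time, is at most
\[
\frac{\big(d\log(1/\eta)\big)^{C}}{\min\{1,\gamma_R\}} .
\]
The constants $c$ and $C=C(R)$ do not depend on $d$, on $\eta$, or on the number of wells.
\end{theorem}

The restriction on $\eta$ excludes only those temperatures at which an Arrhenius factor $e^{O(1/\eta)}$ is itself polynomial in $d$. The next result compares reheating with the usual annealing methods.

\begin{theorem}\label{t:intro2}
There are energies $U(x)=\sum_{i=1}^dw(x_i)$, where $w$ is a double well whose depths differ by $2\eta$, with the following property. ASMC (with schedules and running times as in~\cite{Han25}), simulated tempering and parallel tempering all need time $\exp(c\min\{d,1/\eta\})$, up to a factor $d$. Algorithm~\ref{a:reheat} needs time $\eta^{-1}(d\log(1/\eta))^C$ whenever $\eta\le c/\log(2d)$.
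\end{theorem}

Both theorems grow out of a device in the proof of~\cite{Han25}. That proof separates two regimes at a critical temperature whose inverse is logarithmic in the computational budget. Below such a temperature no barrier is crossed, so ASMC can only reweight the wells that its particles already occupy. In high dimension the wells that are typical for $\pi_\eta$ may be exponentially rare when the particles freeze. This gives the lower bound in Theorem~\ref{t:intro2}.

The same temperature scale can also be put to use. When $1/\etop$ is a large multiple of $\log d$, a particle is unlikely to leave its well during a whole cycle, yet it makes any \emph{prescribed} hop of bounded length with probability $d^{-C}$. The two sums in~\eqref{e:accept} then estimate the free energies of the old and the new well. As a result, barriers are paid for at temperature $\etop$, while wells are compared at temperature $\eta$.

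Algorithm~\ref{a:reheat} is not told $R$, the wells, or which coordinates interact. It commutes with rotations, so our assumptions need only hold in some unknown orthonormal basis. The degree $C$ depends on $R$ and on the regularity constant of $U$, and the value given by the proof is large.

\subsection*{Plan of the paper}
Section~\ref{s:related} discusses earlier work, and Section~\ref{s:main} contains the precise statements. Section~\ref{s:proof} deduces the main theorem from four lemmas, which are proved in Sections~\ref{s:well}--\ref{s:outside}. Section~\ref{s:examples} verifies the assumptions in examples, and Section~\ref{s:lower} proves the lower bounds.

\subsection{Related work}\label{s:related}

The closest results are those of~\cite{HIS25,Han25} and their successors, which treat annealed importance sampling~\cite{AIJSW26,Son26b} and tempering chains~\cite{Son26a}. They concern the limit $\eta\to0$ in a fixed dimension. Rudzis~\cite{Rud26} bounds the gap of parallel tempering in terms of the partition function. The guarantees for SMC and tempering in~\cite{Sch12,PJT19,MS24,LSG24,GLR18} require control of the masses of the modes along the whole annealing path. The componentwise annealing of~\cite{HJLWZ26} allows these masses to vary, but takes the target masses as input.

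Woodard, Schmidler and Huber~\cite{WSH09} showed that tempering is slow when a mode that matters for the target has tiny mass at higher temperatures. Our bound for tempering is an instance of their principle. The bound for ASMC needs a separate argument, since the particles interact. The freezing of two-level systems under slow cooling is classical in physics~\cite{HF86}.

It is noted in~\cite{HIS25} that no polynomial bound for tempered transitions was available in their setting. Moving between local minima with a Metropolis rule is the idea behind basin hopping~\cite{WD97} and mode jumping~\cite{TH01}, which locate the minima by optimization. Theorem~\ref{t:intro1} shows that thermal noise suffices. We know of no earlier annealing guarantee, polynomial in both $d$ and $1/\eta$, for a general class of energies with exponentially many inequivalent wells.

Our proofs use Markov chain decomposition~\cite{MR02}, coupling by change of measure~\cite{ATW06}, and a Lyapunov function from~\cite{MS14}. Assumption~\ref{a:morse} is a version of the strict saddle property~\cite{GHJY15}.

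\section{Main Results}\label{s:main}

\subsection{Convergence of reheating}

We write $|x|$ and $|x|_\infty$ for the Euclidean and maximum norms. For a matrix, $\|H\|_\infty$ is the largest absolute row sum. It dominates the Euclidean operator norm when $H$ is symmetric. Both assumptions involve a single constant $L\ge1$. The first bounds the total interaction felt by each coordinate.

\begin{assumption}\label{a:local}
The function $U$ is $C^3$, $e^{-U}$ is integrable, and for all $x$ and $i$,
\begin{equation}\label{e:local}
\sum_j|\partial_{ij}U(x)|\le L,\qquad \sum_{j,k}|\partial_{ijk}U(x)|\le L .
\end{equation}
\end{assumption}

The integral of $e^{-U}$ over the unit ball around $x$ is then at least a fixed multiple of $e^{-U(x)}$. Hence $U\to\infty$ at infinity, and we normalize $\min U=0$. The second assumption makes the nondegeneracy of critical points quantitative.

\begin{assumption}\label{a:morse}
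Whenever $|\nabla U(x)|_\infty\le1/L$, the matrix $H=\Hess U(x)$ is either
\begin{itemize}
\item \emph{stable}: $\|e^{-tH}\|_\infty\le Le^{-t/L}$ for all $t\ge0$; or
\item \emph{unstable}: $u\cdot Hu\le-1/L$ for some unit vector $u$ with at most $L$ nonzero coordinates.
\end{itemize}
\end{assumption}

Let $\cW$ be the set of local minima of $U$. These are exactly the critical points with stable Hessian. Put
\[
\rho=\frac1{8L^5},\qquad K_a=\{x:|x-a|_\infty\le\rho\},\qquad K=\bigcup_{a\in\cW}K_a .
\]
The cubes $K_a$ are disjoint, and at low temperature they carry almost all the mass (Lemmas~\ref{l:convex} and~\ref{l:outside}). Define $\mu(a)=\pi_\eta(K_a)/\pi_\eta(K)$, and let $\gamma_R\in[0,\infty]$ be the largest constant such that
\begin{equation}\label{e:gamma}
\gamma_R\Var_\mu(g)\le\frac12\sum_{a,b\in\cW,\ |a-b|\le R}\min\{\mu(a),\mu(b)\}\,\big(g(a)-g(b)\big)^2
\end{equation}
for all $g\in L^2(\mu)$.

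\begin{theorem}\label{t:main}
Suppose Assumptions~\ref{a:local} and~\ref{a:morse} hold. There is a constant $C_0$, depending only on $L$, with the following property. Let $\eta\in(0,1/e)$, and choose
\begin{equation}\label{e:param}
M\ge4d\log^2\frac1\eta,\qquad T\ge C_0\log\frac{dM}\eta,\qquad \eta<\etop\le\frac1{C_0\log(dMT)} .
\end{equation}
Then one iteration of Algorithm~\ref{a:reheat} is reversible with respect to $\pi_\eta$. For every $R>0$, its absolute spectral gap is at least $1/\tau$, where
\begin{equation}\label{e:tau}
\tau=C_0\Big(d^L+\frac1{\gamma_R}\exp\Big(\frac{4L^2R^2}{\etop}\Big)\Big).
\end{equation}
Moreover, for any initial point $x$ and $\delta\in(0,1)$, the law of the output is within $\delta/2$ of $\pi_\eta$ in total variation provided
\begin{equation}\label{e:n}
n\ge\tau\Big(\frac{U(x)}\eta+\log Z_1+Ld+d\log\frac1\eta+\log\frac1\delta\Big).
\end{equation}
\end{theorem}

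Take the smallest integers $M,T$ and the largest $\etop$ allowed by~\eqref{e:param}. Then $\eta<\etop$ holds when $\eta\le c(L)/\log(2d)$, and the exponential in~\eqref{e:tau} equals $(dMT)^{4C_0L^2R^2}$. An iteration takes time at most $2MT$, so Theorem~\ref{t:intro1} follows.

We also obtain a guarantee of the form given in~\cite{Han25}. Let $x^1,\dots,x^N$ be the outputs of $N\ge2\delta^{-2}\log(2/\theta)$ independent runs satisfying~\eqref{e:n}. By Hoeffding's inequality, every bounded $h$ satisfies
\[
\P\Big(\Big|\frac1N\sum_{i=1}^Nh(x^i)-\int h\,d\pi_\eta\Big|\le\delta\|h\|_{\mathrm{osc}}\Big)\ge1-\theta .
\]

\subsection{Examples}

If all minima are within distance $R$ of each other, then $\gamma_R\ge1$, because $\min\{\mu(a),\mu(b)\}\ge\mu(a)\mu(b)$. This covers every fixed confining energy with nondegenerate critical points, bounded second and third derivatives, and $\liminf_{|x|\to\infty}|\nabla U|>0$. For these energies the time complexity is $1/\eta$ up to logarithms, with any number of wells and no condition on their masses or on the saddle heights. The bound in~\cite{Han25} is of order $\eta^{-7}$.

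For lattice energies, Assumption~\ref{a:morse} reduces to a condition on one eigenvalue.

\begin{proposition}\label{p:lattice}
Let the coordinates be indexed by a finite subset of $\mathbb Z^q$, with $\partial_{ij}U\equiv0$ when $|i-j|_\infty>r$. Suppose Assumption~\ref{a:local} holds with constant $L_0$. Suppose also that, for some $m>0$, the least eigenvalue of $\Hess U(x)$ lies outside $(-m,m)$ whenever $|\nabla U(x)|_\infty\le m$. Then both assumptions hold with $L=L(L_0,m,q,r)$.
\end{proposition}

Next we consider networks of double wells. Let $W\in C^3(\R)$ have bounded second and third derivatives, with $W''$ bounded below by a positive constant outside a compact set. Suppose that its critical points are $-1,0,1$, and that they are nondegenerate. The two wells may differ in depth and shape.

\begin{proposition}\label{p:network}
There are $\kappa,c,L>0$, depending only on $W$, such that the following holds. Let
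\[
U(x)=\sum_{i=1}^dW(x_i)+V(x),
\]
where $V\in C^3$ satisfies $|\nabla V(0)|_\infty\le\kappa$ and the bounds~\eqref{e:local} with $\kappa$ in place of $L$. Then $U$ satisfies both assumptions and has exactly $2^d$ local minima. After normalizing $\min U=0$, both $\log Z_1$ and $\max_{[-2,2]^d}U$ are at most $d/c$.

Let $\eta\le c/\log(2d)$, and let $\bar\pi$ be the law of $(\sign x_i)_{i\le d}$ under $\pi_\eta$ conditioned on $[-2,2]^d$. Then $\gamma_3$ is at least one quarter of the spectral gap of the Glauber dynamics for $\bar\pi$ with rate one per site. In particular,
\begin{equation}\label{e:dobrushin}
\max_i\sum_{j\ne i}\sup|\partial_{ij}V|\le\frac\eta8\qquad\text{implies}\qquad\gamma_3\ge\frac18 .
\end{equation}
\end{proposition}

For the rest of the paper, fix a smooth even $W_0$ of this kind with $W_0(s)=\frac12(|s|-1)^2$ for $|s|\ge\frac12$. Fix also a smooth odd $\chi\colon\R\to[-1,1]$ with $\chi(s)=\sign s$ for $|s|\ge\frac12$.

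\begin{remark}
Some condition on $\gamma_R$ is needed. Take a graph on $d$ vertices with maximum degree at most $\Delta$, where $\Delta\ge3$. Let $\eta=1/d$, $W=W_0$ and $V=\eta J\sum_{i\sim j}\chi(x_i)\chi(x_j)$, with $J>0$ fixed. Then $\cW=\{\pm1\}^d$, and $\mu$ is exactly the antiferromagnetic Ising model. If $(\Delta-1)\tanh J<1$, its Glauber dynamics mixes rapidly~\cite{CLV21}, so Algorithm~\ref{a:reheat} is polynomial. If $(\Delta-1)\tanh J>1$, its partition function cannot be approximated in randomized polynomial time unless $\mathrm{NP}=\mathrm{RP}$~\cite{SS14}. A polynomial sampler would give such an approximation, by adding edges one at a time. On this family, therefore, reheating works up to the computational threshold.
\end{remark}

\subsection{Lower bounds for ASMC and tempering}

ASMC~\cite[Algorithm~1]{Han25} uses $N$ particles and temperatures $\epsilon_1>\dots>\epsilon_M=\eta$. At level $k$ each particle follows $Y_{\epsilon_k,\cdot}$ for time $T$. If $k<M$, the particles are then resampled multinomially with weights $\exp(-(1/\epsilon_{k+1}-1/\epsilon_k)U)$.

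Simulated tempering is a reversible chain on pairs $(x,k)$ with stationary law $\pi_{\epsilon_k}(dx)/M$. Each step either changes only $k$, or runs~\eqref{e:Langevin} at the current temperature for time $T$. Parallel tempering is reversible for $\bigotimes_k\pi_{\epsilon_k}$. Each step either permutes the replicas, or runs~\eqref{e:Langevin} on some of them for time $T$. In both chains the type of step is chosen independently of the state.

\begin{theorem}\label{t:lower}
Let $U(x)=\sum_{i=1}^d\big(W_0(x_i)-\eta\chi(x_i)\big)$, and let $A$ be the set of points with at least $0.7d$ positive coordinates. Fix $\epsilon_1,\nu>0$. There are $c,C>0$ such that for $d\ge C$ and $\eta\le c$ we have $\pi_\eta(A)\ge1-e^{-d/50}$, and the following hold.
\begin{enumerate}
\item Run ASMC from points in $[-1,1]^d$, with $1/\epsilon_{k+1}-1/\epsilon_k\le\nu$ for all $k$ and $T\ge C/\eta$. If
\begin{equation}\label{e:budget}
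dMNT\le\exp\big(c\min\{d,1/\eta\}\big),
\end{equation}
then with probability at least $3/4$ none of the returned points lies in $A$.
\item For any temperatures ending at $\eta$ and any $T>0$, simulated and parallel tempering have spectral gap at most $CdM^2(1+T)\exp(-c\min\{d,1/\eta\})$.
\end{enumerate}
\end{theorem}

The restrictions on the schedule and on $T$ in part~(1) are of the kind imposed in~\cite{Han25}. We make no claim about coarser schedules or shorter runs. The energy in Theorem~\ref{t:lower} satisfies~\eqref{e:dobrushin}, so Theorem~\ref{t:intro2} follows.

\section{Proof of the Main Result}\label{s:proof}

\subsection{Notation and convention}
\begin{enumerate}
\item In Sections~\ref{s:proof}--\ref{s:outside}, the positive constants $c,C$ depend only on $L$ and may change between lines.
\item $P^\epsilon_t$ is the semigroup of~\eqref{e:Langevin}, and $\pi^a_\epsilon=\pi_\epsilon(\,\cdot\mid K_a)$.
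\item $Q$ is the kernel of one cycle of heating, cooling and acceptance. The kernel of one iteration is $S=\frac12(P^\eta_T+Q)$.
\item Norms and inner products of functions are those of $L^2(\pi_\eta)$. We write
\[
\cE(g)=\eta\int|\nabla g|^2d\pi_\eta,\qquad \cE_Q(g)=\frac12\iint\big(g(x)-g(y)\big)^2\pi_\eta(dx)\,Q(x,dy),
\]
and define $\cE_S$ like $\cE_Q$.
\end{enumerate}

The kernel $Q$ is reversible~\cite{Nea96}. Indeed, draw $x_0$ from $\pi_\eta$, and consider the density of the path $(x_0,\dots,x_M,y_{M-1},\dots,y_0)$. By detailed balance for each $P_T^{\eta_k}$, reversing the path multiplies this density by the exponential in~\eqref{e:accept}. So~\eqref{e:accept} is the Metropolis rule for path reversal.

\subsection{Proof of Theorem~\ref{t:main}}

Assumptions~\ref{a:local} and~\ref{a:morse} are in force in the next four lemmas. The first describes the shape of a well. Let $K_a^+=\{x:|x-a|_\infty\le2L\rho\}$.

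\begin{lemma}\label{l:convex}
For each $a\in\cW$ we have $\Hess U\ge\frac1{2L}I$ on $K_a^+$. The cubes $K_a$ are disjoint.
\end{lemma}

The second says that one Langevin run equilibrates a well, while leaving a small chance of reaching each nearby well. Put
\[
p=\frac14\exp\Big(-\frac{2L^2R^2}\etop\Big).
\]

\begin{lemma}\label{l:run}
Assume~\eqref{e:param} with $C_0$ large. Let $a,b\in\cW$ with $|a-b|\le R$, let $x\in K_a$, and let $\eta\le\epsilon\le\etop$. Then
\begin{align}
\|P^\epsilon_T(x,\cdot)-\pi^a_\epsilon\|_\TV&\le\frac1{4M},\label{e:mix}\\
P^{\etop}_T(x,K_b)&\ge p .\label{e:hop}
\end{align}
\end{lemma}

From this we obtain the key estimate. The flow between two nearby wells is at least that of the Metropolis chain, up to a factor that involves $\etop$ and not $\eta$.

\begin{lemma}\label{l:flow}
Under the hypotheses of Lemma~\ref{l:run},
\[
F_{ab}:=\int_{K_a}Q(x,K_b)\,\pi_\eta(dx)\ge\frac{p^2}{4e^6}\min\{\pi_\eta(K_a),\pi_\eta(K_b)\}.
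\]
\end{lemma}

Finally we must control the complement of $K$. Its mass is small, but it can far exceed the mass of any single well, so a bound on the mass alone is not enough. The last lemma shows that it contains no traps.

\begin{lemma}\label{l:outside}
For $\eta\le1$ and every $C^1$ function $g\in L^2(\pi_\eta)$,
\[
\int_{K^c}g^2\,d\pi_\eta\le Cd^L\big(e^{-c/\eta}\|g\|^2+\cE(g)\big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may assume $\gamma_R>0$.

\step1{A Poincar\'e inequality} Let $g\in L^2(\pi_\eta)$ be $C^1$, and put $g_a=\int g\,d\pi_\eta^a$. Subtract a constant so that $\sum_a\mu(a)g_a=0$. Lemma~\ref{l:convex} and the Brascamp--Lieb inequality on the convex sets $K_a$ give
\begin{equation}\label{e:within}
\sum_a\int_{K_a}(g-g_a)^2\,d\pi_\eta\le2L\,\cE(g).
\end{equation}
For $x\in K_a$ and $y\in K_b$ we have
\[
(g_a-g_b)^2\le3\big(g(x)-g_a\big)^2+3\big(g(x)-g(y)\big)^2+3\big(g(y)-g_b\big)^2 .
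\]
Integrate this against $\pi_\eta(dx)Q(x,dy)$, both of whose marginals are $\pi_\eta$. By~\eqref{e:within},
\[
\sum_{a,b}F_{ab}(g_a-g_b)^2\le12L\,\cE(g)+6\,\cE_Q(g).
\]
Lemma~\ref{l:flow} and~\eqref{e:gamma} now yield
\begin{equation}\label{e:between}
\sum_a\pi_\eta(K_a)g_a^2\le\frac C{p^2\gamma_R}\big(\cE(g)+\cE_Q(g)\big).
\end{equation}
The left sides of~\eqref{e:within} and~\eqref{e:between} add up to $\int_Kg^2d\pi_\eta$. For large $C_0$, condition~\eqref{e:param} makes the coefficient $Cd^Le^{-c/\eta}$ in Lemma~\ref{l:outside} at most $1/2$. Adding the three estimates and absorbing $\frac12\|g\|^2$, we obtain
\begin{equation}\label{e:PI}
\Var_{\pi_\eta}(g)\le C\Big(d^L+\frac1{p^2\gamma_R}\Big)\big(\cE(g)+\cE_Q(g)\big).
\end{equation}

\step2{The spectral gap} Let $f\in L^2(\pi_\eta)$ and $g=P_1^\eta f$. By parabolic regularity $g$ is $C^1$. For $\lambda\ge0$ and $T\ge1$, both $(1-e^{-\lambda})^2$ and $\lambda e^{-2\lambda}$ are at most $1-e^{-T\lambda}$. The spectral theorem therefore gives
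\[
\max\{\|f-g\|^2,\ \cE(g)\}\le\langle f,(I-P_T^\eta)f\rangle\le2\,\cE_S(f).
\]
Also $\cE_Q(g)\le2\cE_Q(f)+4\|f-g\|^2\le12\,\cE_S(f)$. Since $\Var(f)\le2\Var(g)+2\|f-g\|^2$, inequality~\eqref{e:PI} implies $\Var_{\pi_\eta}(f)\le\tau\,\cE_S(f)$ for large $C_0$. The operator $P_T^\eta$ is nonnegative definite, so the spectrum of $S$ lies in $[-\frac12,1]$. As $\tau\ge2$, the absolute gap is at least $1/\tau$.

\step3{The initial point} Let $p_t$ be the transition density at temperature $\eta$. Conjugating the generator by $e^{-U/(2\eta)}$ turns it into $\eta\Delta-|\nabla U|^2/(4\eta)+\Delta U/2$. Since $\Delta U\le Ld$, the Feynman--Kac formula gives $p_2(x,x)\le\eta^{-d/2}e^{Ld}$. As in~\cite{Han25}, reversibility expresses the $L^2$ norm of the density through this diagonal value:
\[
\Big\|\frac{p_1(x,\cdot)}{\pi_\eta}\Big\|^2=\frac{p_2(x,x)}{\pi_\eta(x)}\le\eta^{-d/2}e^{Ld}Z_1e^{U(x)/\eta}.
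\]
Here we used $Z_\eta\le Z_1$. After $n$ iterations the total variation distance is at most $\frac12e^{-n/\tau}\|p_1(x,\cdot)/\pi_\eta\|$, which is at most $\delta/2$ by~\eqref{e:n}.
\end{proof}

\subsection{Time discretization}\label{s:euler}

The number of gradient evaluations is also polynomial.

\begin{proposition}
In the setting of Theorem~\ref{t:main}, let $T$ and $1/h$ be integers, and put $t=1+2nMT$ and $\bar U=U(x)+Ldt+n+1$. Replace every Langevin run by the Euler--Maruyama scheme with step $h$. If $h\le\delta^2\eta/(L^3t(\bar U+d))$, then the law of the output changes by at most $\delta$ in total variation.
\end{proposition}

\begin{proof}
Consider the exact algorithm. All temperatures are at most $1$, so during an iteration It\^o's formula gives $dU(Y)\le Ld\,ds+d\mathcal M-\frac12d\langle\mathcal M\rangle$ for a continuous local martingale $\mathcal M$. The supremum of $\mathcal M-\frac12\langle\mathcal M\rangle$ has mean at most $1$, by the exponential martingale inequality. Hence the expected energy is at most $\bar U$ at all times, whatever is accepted.

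Since $U\ge0$ and $\Hess U\le LI$, we have $|\nabla U|^2\le2LU$. So the mean square displacement over a time at most $h$ is at most $4Lh^2\bar U+4hd$. The acceptance rule is the same in both algorithms. By Girsanov's theorem and the chain rule, the relative entropy of the exact algorithm with respect to the discretized one is at most
\[
\frac{tL^2(4Lh^2\bar U+4hd)}{4\eta}\le\delta^2 .
\]
Pinsker's inequality completes the proof.
\end{proof}

\section{Langevin dynamics near a well (Lemmas~\ref{l:convex} and~\ref{l:run})}\label{s:well}

By~\eqref{e:local}, for all $x$ and $z$,
\begin{gather}
\|\Hess U(x+z)-\Hess U(x)\|_\infty\le L|z|_\infty,\label{e:hess}\\
\nabla U(x+z)=\nabla U(x)+\Hess U(x)z+N_x(z),\qquad|N_x(z)|_\infty\le\tfrac L2|z|_\infty^2.\label{e:taylor}
\end{gather}
If $H$ is stable, then $H\ge\frac1LI$, because the spectral radius of $e^{-tH}$ is at most $Le^{-t/L}$ for all $t$. Also $\|H^{-1}\|_\infty\le\int_0^\infty\|e^{-tH}\|_\infty\,dt\le L^2$.

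\begin{proof}[Proof of Lemma~\ref{l:convex}]
On $K_a^+$, the least eigenvalue of the Hessian is at least $1/L-2L^2\rho\ge1/(2L)$, by~\eqref{e:hess}. If $K_a$ meets $K_b$, then $b\in K_a^+$. A strictly convex function has at most one critical point, so $b=a$.
\end{proof}

At temperature $\etop$ the particle is at Euclidean distance of order $\sqrt{d\etop}$ from the minimum. This can be much larger than the distance between wells, so we must confine the particle in the maximum norm.

\begin{lemma}\label{l:confine}
Let $\epsilon\le1$, $T\ge1+L\log(2L)$ and $Y_{\epsilon,0}\in K_a$. Outside an event of probability $\zeta=CdTe^{-c/\epsilon}$, we have $Y_{\epsilon,t}\in K_a^+$ for all $t\le T$, and $Y_{\epsilon,T}\in K_a$.
\end{lemma}

\begin{proof}
Let $H=\Hess U(a)$ and $z_t=Y_{\epsilon,t}-a$. Duhamel's formula gives
\[
z_t=e^{-tH}z_0+G_t-\int_0^te^{-(t-s)H}N_a(z_s)\,ds,\qquad G_t=\sqrt{2\epsilon}\int_0^te^{-(t-s)H}dB_s .
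\]
Since $\frac1LI\le H\le LI$, each coordinate $G^i$ is a centered Gaussian process with variance at most $L\epsilon$, and $\E(G_t^i-G_s^i)^2\le C\epsilon|t-s|$ for $|t-s|\le1$. By Dudley's bound and the Borell--TIS inequality, the supremum of $|G^i|$ over a unit interval exceeds $\rho/4$ with probability at most $Ce^{-c/\epsilon}$. Thus $\sup_{t\le T}|G_t|_\infty\le\rho/4$ outside an event of probability $\zeta$.

When this bound holds, and up to the first exit from $K_a^+$, estimate~\eqref{e:taylor} gives
\[
|z_t|_\infty\le L\rho e^{-t/L}+\frac\rho4+L^2\cdot\frac L2(2L\rho)^2=L\rho e^{-t/L}+\frac\rho2 .
\]
The right side is less than $2L\rho$, so there is no exit before time $T$. At time $T$ it is at most $\rho$.
\end{proof}

The cost of translating a trajectory depends on the Euclidean length of the translation, and not on $d$.

\begin{lemma}\label{l:shift}
If $Y_{\epsilon,0}=x$, then for all $x',v\in\R^d$,
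\[
\KL\big(\mathrm{Law}(Y_{\epsilon,1}+v)\,\big\|\,P_1^\epsilon(x',\cdot)\big)\le\frac{L^2(|x-x'|+|v|)^2}\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\xi_t=(1-t)(x'-x)+tv$. The process $Y_{\epsilon,t}+\xi_t$ starts at $x'$ and solves~\eqref{e:Langevin} with the additional drift
\[
\dot\xi_t+\nabla U(Y_{\epsilon,t}+\xi_t)-\nabla U(Y_{\epsilon,t}).
\]
This drift has length at most $2L(|x-x'|+|v|)$. By Girsanov's theorem, the relative entropy of the path laws is at most the square of that bound divided by $4\epsilon$. Passing to the endpoints can only decrease it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:run}]
\step1{Local mixing} Start two solutions at $x,x'\in K_a$, driven by the same Brownian motion. With probability at least $1-2\zeta$ both stay in $K_a^+$. On that event Lemma~\ref{l:convex} shows that their distance at time $T-1$ is at most $2\rho\sqrt d\,e^{-(T-1)/(2L)}$. Apply Lemma~\ref{l:shift} with $v=0$ and Pinsker's inequality over the last unit of time. This gives
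\[
\|P_T^\epsilon(x,\cdot)-P_T^\epsilon(x',\cdot)\|_\TV\le2\zeta+C\sqrt{d/\eta}\;e^{-T/(2L)} .
\]
By stationarity, $\pi^a_\epsilon P_T^\epsilon\le\pi_\epsilon/\pi_\epsilon(K_a)$ as measures. So $\pi_\epsilon^aP_T^\epsilon$ is dominated by $\pi^a_\epsilon$ on $K_a$, and it has mass at most $\zeta$ outside $K_a$. Hence it is within $\zeta$ of $\pi_\epsilon^a$. Averaging over $x'\sim\pi^a_\epsilon$, we see that the left side of~\eqref{e:mix} is at most
\[
CdTe^{-c/\etop}+C\sqrt{d/\eta}\;e^{-T/(2L)} .
\]
By~\eqref{e:param}, this is at most $1/(4M)$ when $C_0$ is large.

\step2{Hopping} Let $Y_{\etop,0}=x$, and let $\lambda$ be the law of $Y_{\etop,T}+b-a$. Since $K_b$ is a translate of $K_a$, Step~1 gives $\lambda(K_b)\ge1/2$. Apply Lemma~\ref{l:shift} over the last unit of time, with $v=b-a$ and equal starting points. By joint convexity of relative entropy,
\[
\KL\big(\lambda\,\|\,P_T^{\etop}(x,\cdot)\big)\le L^2R^2/\etop .
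\]
For any event $E$ and probability measure $\lambda'$ we have $\lambda(E)\log(1/\lambda'(E))\le\KL(\lambda\|\lambda')+\log2$. Taking $E=K_b$ proves~\eqref{e:hop}.
\end{proof}

\section{The flow between two wells (Lemma~\ref{l:flow})}\label{s:flow}

Write $\Delta_k=\beta_k-\beta_{k+1}>0$, and define
\[
\Phi_a(\beta)=\log\int_{K_a}e^{-\beta U}dx,\qquad \Psi_a=\Phi_a(\beta_M)-\Phi_a(\beta_0).
\]
We first show that the sums in~\eqref{e:accept} measure $\Psi_a$ to within a constant.

\begin{lemma}\label{l:work}
Assume~\eqref{e:param}. Let $\xi_0,\dots,\xi_{M-1}$ be independent, where $\xi_k$ has law $\pi^a_{\eta_k}$ or $\pi^a_{\eta_{k+1}}$. Then
\[
\P\Big(\Big|\sum_{k=0}^{M-1}\Delta_kU(\xi_k)-\Psi_a\Big|\le3\Big)\ge\frac34 .
\]
\end{lemma}

\begin{proof}
If $X$ has a log-concave density $f$ on $\R^d$, then $\Var(\log f(X))\le d$~\cite{FMW16}. By Lemma~\ref{l:convex} this applies to $\pi^a_{1/\beta}$. Under that measure $U$ has mean $-\Phi_a'(\beta)$ and variance $\Phi_a''(\beta)\le d/\beta^2$.

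Now $\Psi_a=-\sum_k\int_{\beta_{k+1}}^{\beta_k}\Phi_a'(\beta)\,d\beta$. So the variance of the sum, and the distance of its mean from $\Psi_a$, are both at most
\[
d\sum_k\Big(\frac{\Delta_k}{\beta_{k+1}}\Big)^2=dM\big((\etop/\eta)^{1/M}-1\big)^2\le\frac{4d\log^2(1/\eta)}M\le1 .
\]
The claim follows from Chebyshev's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:flow}]
Run one cycle with $x_0\sim\pi_\eta^a$, and consider the events
\begin{align*}
E_1&=\Big\{x_{M-1}\in K_a,\ \sum_k\Delta_kU(x_k)\ge\Psi_a-3\Big\},\\
E_2&=\{x_M\in K_b\},\\
E_3&=\Big\{y_0\in K_b,\ \sum_k\Delta_kU(y_k)\le\Psi_b+3\Big\}.
\end{align*}
Applying~\eqref{e:mix} one level at a time, the law of $(x_0,\dots,x_{M-1})$ is within $1/4$ of $\bigotimes_{k<M}\pi^a_{\eta_k}$ in total variation. Lemma~\ref{l:work} then gives $\P(E_1)\ge1/2$. By~\eqref{e:hop} and the Markov property, $\P(E_2\mid E_1)\ge p$. Given any $x_M\in K_b$, the law of $(y_0,\dots,y_{M-1})$ is likewise within $1/4$ of $\bigotimes_{k<M}\pi^b_{\eta_{k+1}}$. Hence $\P(E_3\mid E_1\cap E_2)\ge1/2$.

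All three events thus occur with probability at least $p/4$. When they do, the exponential in~\eqref{e:accept} is at least
\[
e^{\Psi_a-\Psi_b-6}=e^{-6}\,\frac{\pi_{\etop}(K_a)}{\pi_{\etop}(K_b)}\cdot\frac{\pi_\eta(K_b)}{\pi_\eta(K_a)} .
\]
Stationarity, and~\eqref{e:hop} with $a$ and $b$ exchanged, give
\[
\pi_{\etop}(K_a)\ge\int_{K_b}P_T^{\etop}(y,K_a)\,\pi_{\etop}(dy)\ge p\,\pi_{\etop}(K_b).
\]
Therefore
\[
F_{ab}\ge\pi_\eta(K_a)\cdot\frac p4\cdot\min\Big\{1,\ e^{-6}p\,\frac{\pi_\eta(K_b)}{\pi_\eta(K_a)}\Big\},
\]
which implies the lemma.
\end{proof}

\section{The region outside the wells (Lemma~\ref{l:outside})}\label{s:outside}

We show that from every point outside $K$ the energy decreases along one of polynomially many straight lines.

\begin{proof}[Proof of Lemma~\ref{l:outside}]
Choose a symmetric set $\mathcal D$ of at most $Cd^L$ unit vectors that contains the coordinate vectors, and comes within $1/(4L^2)$ of every unit vector with at most $L$ nonzero coordinates. Put $\alpha=\rho/(2L^2)$ and $\ell=\alpha/L$. For $u\in\mathcal D$ let
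\[
D_u=\Big\{x:\ U(x+su)\le U(x)-\frac{s^2}{8L}\ \text{ for all }s\in[0,\ell]\Big\}.
\]

\step1{The sets $D_u$ cover $K^c$} Suppose first that $|\partial_iU(x)|>\alpha$ for some $i$. For one of $u=\pm e_i$ and all $s\le\ell$, we have $U(x+su)-U(x)\le-\alpha s+Ls^2/2\le-Ls^2/2$. So $x\in D_u$.

Otherwise Assumption~\ref{a:morse} applies to $H=\Hess U(x)$. If $H$ is unstable, there is $u\in\mathcal D$ with $u\cdot Hu\le-1/(2L)$ and $u\cdot\nabla U(x)\le0$. By~\eqref{e:hess}, for $s\le\ell$,
\[
U(x+su)-U(x)\le-\frac{s^2}{4L}+\frac{Ls^3}6\le-\frac{s^2}{8L},
\]
and again $x\in D_u$.

If $H$ is stable, consider the map $z\mapsto-H^{-1}(\nabla U(x)+N_x(z))$. It sends the cube $|z|_\infty\le\rho$ into itself, since $L^2(\alpha+L\rho^2/2)\le\rho$. By Brouwer's theorem it has a fixed point $z$, and $a=x+z$ is a critical point of $U$. By~\eqref{e:hess}, $\Hess U(a)$ is positive definite. So $a\in\cW$ and $x\in K_a$.

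\step2{Integration along lines} Let $\omega(s)=\exp(-s^2/(16L\eta))$ and $I_\omega=\int_0^\infty\omega\,ds\le C\sqrt\eta$. By the Cauchy--Schwarz inequality,
\[
g(x)^2\le2g(x+\ell u)^2+2I_\omega\int_0^\ell\frac{|\nabla g(x+su)|^2}{\omega(s)}\,ds .
\]
For $x\in D_u$ and $s\le\ell$ we have $\pi_\eta(x)\le\omega(s)^2\pi_\eta(x+su)$. Integrating over $D_u$ and translating the variable gives
\[
\int_{D_u}g^2d\pi_\eta\le2\omega(\ell)^2\|g\|^2+2I_\omega^2\int|\nabla g|^2d\pi_\eta\le2e^{-c/\eta}\|g\|^2+C\,\cE(g).
\]
Summing over $u\in\mathcal D$ proves the lemma.
\end{proof}

\section{Verifying the assumptions (Propositions~\ref{p:lattice} and~\ref{p:network})}\label{s:examples}

\begin{proof}[Proof of Proposition~\ref{p:lattice}]
Let $|\nabla U(x)|_\infty\le m$ and $H=\Hess U(x)$.

Suppose $H\ge mI$. Every entry of $e^{-tH}$ is then at most $e^{-mt}$ in absolute value. Let $k=\lceil(eL_0+m)t\rceil$. If $|i-j|_\infty>rk$, only the powers $H^l$ with $l>k$ contribute to the $(i,j)$ entry. In each row, the absolute values of these entries sum to at most
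\[
\sum_{l>k}\frac{(L_0t)^l}{l!}\le e^{eL_0t-k}\le e^{-mt}.
\]
Hence $\|e^{-tH}\|_\infty\le((2rk+1)^q+1)e^{-mt}$, and $H$ is stable for large $L$.

Suppose instead that $v\cdot Hv\le-m$ for a unit vector $v$. Partition $\mathbb Z^q$ into cubes $\Lambda$ of side $s=\lceil2L_0qr/m\rceil$, with a uniformly random shift. Let $v_\Lambda$ be the restriction of $v$ to $\Lambda$. Two interacting sites are separated with probability at most $qr/s$, so
\[
\E\sum_\Lambda v_\Lambda\cdot Hv_\Lambda\le-m+\frac{L_0qr}s\le-\frac m2 .
\]
Since $\sum_\Lambda|v_\Lambda|^2=1$, some nonzero $v_\Lambda$ satisfies $v_\Lambda\cdot Hv_\Lambda\le-\frac m2|v_\Lambda|^2$. It has at most $s^q$ nonzero coordinates, so $H$ is unstable for large $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:network}]
Here $c,C$ depend only on $W$. We first choose $L$ large and then $\kappa$ small.

\step1{The assumptions} Taylor expansion of $V$ gives
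\[
c|x|^2-Cd\le U(x)-U(0)\le C|x|^2+Cd .
\]
This implies integrability and the bounds on $Z_1$ and $U$, and~\eqref{e:local} is clear.

We have $|\nabla V(x)|_\infty\le\kappa(1+|x|_\infty)$ and $|W'(s)|\ge c|s|-C$. So if $|\nabla U(x)|_\infty\le1/L$, then $|x|_\infty\le C$, and each $x_i$ is within $C(1/L+\kappa)$ of $\{-1,0,1\}$. If some $x_i$ is near $0$, then $\partial_{ii}U(x)\le-c$ and the Hessian is unstable. Otherwise the Hessian $H$ is a diagonal matrix with entries at least $2c$, plus a matrix with $\|\cdot\|_\infty\le\kappa\le c$. Then $\|e^{-tH}\|_\infty\le e^{-ct}$.

\step2{The wells} By the same argument, each local minimum lies in a cube $|x-\sigma|_\infty\le C\kappa$ with $\sigma\in\{\pm1\}^d$. For $C$ large, $-\nabla U$ points inward on the faces of this cube, and $U$ is strictly convex on it. So it contains exactly one local minimum $a(\sigma)$. (This continuation argument is standard; see~\cite{MS95}.)

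Suppose $\sigma,\sigma'$ differ only at $i$, and write $a=a(\sigma)$, $a'=a(\sigma')$. For $j\ne i$,
\[
c|a_j-a_j'|\le|W'(a_j)-W'(a_j')|=|\partial_jV(a)-\partial_jV(a')| .
\]
Summing squares gives $|a-a'|\le2+C\kappa+C\kappa|a-a'|$. Hence $|a-a'|\le3$.

\step3{The masses} Let $O_\sigma$ be the part of $[-2,2]^d$ with signs $\sigma$. For small $\kappa$,
\[
\{x:|x-\sigma|_\infty\le\rho/2\}\subset K_{a(\sigma)}\subset O_\sigma .
\]
Condition $\pi_\eta$ on $O_\sigma$ and on all coordinates except $x_i$. As a function of $x_i$, the term $V$ oscillates by at most $6\kappa$. So $|x_i-\sigma_i|>\rho/2$ has conditional probability at most $Ce^{-c/\eta}$. A union bound gives $\pi_\eta(K_{a(\sigma)}\mid O_\sigma)\ge1/2$, and therefore
\[
\tfrac12\bar\pi(\sigma)\le\mu(a(\sigma))\le2\bar\pi(\sigma).
\]
The Glauber conductance between neighbours is $\bar\pi(\sigma)\bar\pi(\sigma')/(\bar\pi(\sigma)+\bar\pi(\sigma'))$, which is at most $\min\{\bar\pi(\sigma),\bar\pi(\sigma')\}$. Comparing variances and Dirichlet forms proves the bound on $\gamma_3$.

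\step4{The criterion~\eqref{e:dobrushin}} Work under $\pi_\eta$ conditioned on $[-2,2]^d$. Changing $x_j$ changes the conditional log-density of $x_i$ by a function of oscillation at most $16\sup|\partial_{ij}V|/\eta$. The conditional law changes by at most a quarter of this in total variation. So the Dobrushin matrix has spectral radius at most $1/2$. By~\cite{Wu06}, the heat-bath dynamics has gap at least one minus this radius, which means
\[
\Var(f)\le2\sum_i\E\Var\big(f\mid(x_j)_{j\ne i}\big).
\]
Apply this to functions of the signs. Conditioning only on $(\sign x_j)_{j\ne i}$ increases the right side. Hence the Glauber gap of $\bar\pi$ is at least $1/2$.
\end{proof}

\section{Lower bounds for ASMC and tempering (Theorem~\ref{t:lower})}\label{s:lower}

In this section $w=W_0-\eta\chi$, we do not normalize $\min U$, and $\beta_k=1/\epsilon_k$ refers to the cooling schedule. Constants may depend on $W_0,\chi,\epsilon_1,\nu$.

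\subsection{Estimates for one coordinate}

During a Langevin run the coordinates evolve independently, with generator $\mathcal L=\epsilon\partial_s^2-w'\partial_s$. Let $X_t$ denote one of them.

\begin{lemma}\label{l:1d}
There are $\epsilon_0,C_1,c,C>0$ such that the following hold for $\eta\le\epsilon\le\epsilon_0$. For every $X_0$ and $T\ge C_1/\epsilon$,
\begin{align}
\P\big(|X_T|<\tfrac12\big)&\le Ce^{-c/\epsilon},\label{e:1a}\\
\E W_0(X_T)&\le e^{-2T}W_0(X_0)+\frac\epsilon2+Ce^{-c/\epsilon}.\label{e:1b}
\end{align}
For $|X_0|\ge\frac12$ and every $T>0$,
\begin{equation}\label{e:1c}
\P(X_t=0\text{ for some }t\le T)\le C(1+T)e^{-c/\epsilon}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi=e^{w/(2\epsilon)}$, so that $\mathcal L\varphi=\big(w''/2-(w')^2/(4\epsilon)\big)\varphi$. For small $\epsilon_0$ the bracket is at most $-c$, except within $2\sqrt\epsilon$ of $\pm1$, where $\varphi\le C$. Thus $\mathcal L\varphi\le-c\varphi+C$, and $\E\varphi(X_t)\le e^{-ct}\varphi(X_0)+C$.

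The right side is bounded for all $t$ if $X_0=\pm1$, and for $t\ge C_1/(2\epsilon)$ if $|X_0|\le1$. On $(-\frac12,\frac12)$ we have $\varphi\ge ce^{1/(16\epsilon)}$. A path from $|X_0|>1$ must pass through $\pm1$ to reach that interval. Markov's inequality and the strong Markov property therefore give the bound~\eqref{e:1a} at all times $t\ge C_1/(2\epsilon)$.

By the form of $W_0$ and $\chi$,
\begin{equation}\label{e:LW}
\mathcal LW_0\le-2W_0+\epsilon+C\,\mathbf 1_{\{|s|<1/2\}} .
\end{equation}
Integrating this, and using the previous bound on $[T/2,T]$, gives~\eqref{e:1b}.

For~\eqref{e:1c} we may assume $\frac12\le|X_0|\le1$. Then $\varphi(X_0)\le Ce^{1/(16\epsilon)}$, while $\varphi(0)=e^{W_0(0)/(2\epsilon)}$ and $W_0(0)>1/8$. Apply optional stopping to the supermartingale $\varphi(X_t)-Ct$.
\end{proof}

Since $W_0$ is even, a coordinate is positive under $\pi_{1/\beta}$ with probability at most $1/(1+e^{-2\beta\eta})$. This is at most $0.6$ if $\beta\eta\le0.2$. Under $\pi_\eta$ the same probability tends to $1/(1+e^{-2})>0.8$ as $\eta\to0$. For small $\eta$, Hoeffding's inequality gives
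\begin{equation}\label{e:A}
\pi_\eta(A)\ge1-e^{-d/50},\qquad\text{and}\qquad\pi_{1/\beta}(A)\le e^{-d/50}\ \text{ if }\beta\eta\le0.2 .
\end{equation}
Comparison with two Gaussian integrals also gives, for $\beta\ge1$,
\begin{equation}\label{e:Z}
\Big|\frac1d\log Z_{1/\beta}+\frac12\log\beta-c_*\Big|\le\beta\eta+Ce^{-c\beta},
\end{equation}
where $c_*$ is an absolute constant.

\subsection{Proof of Theorem~\ref{t:lower}}

\begin{proof}[Proof of part (1)]
We show that no particle is in $A$ when the signs freeze. The difficulty is that selection could amplify a small bias over many levels. We rule this out by bounding the particle estimate of the normalizing constant from below.

Let $\beta_*$ be a large constant and $\vartheta\le0.1$ a small one, both fixed in Step~2. Let $k_0$ and $k_1$ be the first levels with $\beta_k\ge\beta_*$ and $\beta_k\ge\vartheta/\eta$, respectively. For small $\eta$ we have $k_0<k_1<M$ and $\beta_{k_1}\le2\vartheta/\eta$. Put $\Delta_k=\beta_{k+1}-\beta_k$. Write $\langle f\rangle_k$ for the average of $f$ over the particles at the end of the Langevin run at level $k$.

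\step1{Restarting at level $k_0$} The resampling weights decrease with $U$, so resampling does not increase the expected average energy. Inequality~\eqref{e:LW} holds for all $\epsilon\le\epsilon_1$, and gives $\E W_0(X_T)\le e^{-2T}W_0(X_0)+C$. By induction, the expected average energy is at most $Cd$ before and after each run.

For $\beta_*\le1/\epsilon\le\beta_*+\nu$, Harris' theorem~\cite{HM11} with the Lyapunov function $W_0$ applies uniformly in small $\eta$. It shows that the law of $X_T$ is within $C'(1+W_0(X_0))e^{-c'T}$ of equilibrium in total variation, where $c',C'$ depend on $\beta_*$. Up to an error $CC'dNe^{-c'T}$, we may therefore assume that the particles at the end of level $k_0$ are independent with law $\pi_{\epsilon_{k_0}}$. The energy bound remains valid for this modified system.

\step2{The normalizing constant} Define
\[
\Xi=\frac{Z_{\epsilon_{k_0}}}{Z_{\epsilon_{k_1}}}\prod_{k=k_0}^{k_1-1}\langle e^{-\Delta_kU}\rangle_k .
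\]
Conditioning successively on each level gives the standard identity~\cite{DM04}
\begin{equation}\label{e:unbiased}
\E\big[\Xi\,\langle f\rangle_{k_1}\big]=\int f\,d\pi_{\epsilon_{k_1}} .
\end{equation}
By~\eqref{e:1b} and Step~1, for $k\ge k_0$,
\[
\E\langle U\rangle_k\le d\Big(\frac1{2\beta_k}+\eta+Ce^{-c\beta_k}\Big).
\]
For $k=k_0$ this uses~\eqref{e:1b} with a stationary start. Since $\Delta_k\le\nu$, we also have
\[
\sum_{k=k_0}^{k_1-1}\frac{\Delta_k}{\beta_k}\le\log\frac{\beta_{k_1}}{\beta_{k_0}}+\frac\nu{\beta_*} .
\]
Jensen's inequality gives $\log\langle e^{-\Delta_kU}\rangle_k\ge-\Delta_k\langle U\rangle_k$. When we combine these bounds with~\eqref{e:Z}, the logarithms cancel and leave
\[
\E\log\Xi\ge-\iota d,\qquad\iota=\frac\nu{2\beta_*}+Ce^{-c\beta_*}+6\vartheta .
\]
Fix $\beta_*$ and $\vartheta$ so that $\iota\le10^{-3}$. By~\eqref{e:unbiased} we have $\E\Xi=1$, so the positive part of $\log\Xi$ has mean at most $1$. Its negative part then has mean at most $1+\iota d$. For large $d$, Markov's inequality gives
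\[
\P(\Xi<e^{-d/100})\le1/8 .
\]

\step3{No particle is in $A$ at level $k_1$} If some particle is in $A$, then $\langle\mathbf 1_A\rangle_{k_1}\ge1/N$. By Step~2, \eqref{e:unbiased} and~\eqref{e:A}, the probability of this is at most
\[
\frac18+Ne^{d/100}\,\pi_{\epsilon_{k_1}}(A)\le\frac18+Ne^{-d/100}.
\]

\step4{The signs are frozen} At levels $k\ge k_1$ we have $\epsilon_k\le\eta/\vartheta$. Apply~\eqref{e:1a} at the end of each of these runs, and~\eqref{e:1c} during the next run. Outside an event of probability $CdMNTe^{-c\vartheta/\eta}$, no coordinate of any particle changes sign after level $k_1$. Resampling only copies particles. So every returned point has the sign vector of a particle from level $k_1$.

Altogether, the probability that some returned point lies in $A$ is at most
\[
\frac18+Ne^{-d/100}+CC'dNe^{-c'T}+CdMNTe^{-c\vartheta/\eta}.
\]
Under~\eqref{e:budget} this is at most $1/4$, once the constants $c$ and $C$ in the theorem are small and large enough, respectively.
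\end{proof}

\begin{proof}[Proof of part (2)]
Under $\pi_\eta$ the number of positive coordinates is binomial, with parameter in $[0.8,0.9]$. For large $d$, we can raise the threshold in the definition of $A$ to obtain $A'\subset A$ with $\frac13\le\pi_\eta(A')\le\frac23$.

Consider a stationary Langevin run of length $T$ at a temperature $\epsilon\ge\eta$. If $\epsilon\ge5\eta$, it changes the value of $\mathbf 1_{A'}$ with probability at most $2\pi_\epsilon(A)\le2e^{-d/50}$. If $\epsilon<5\eta$, a change requires some coordinate to change sign, and we apply~\eqref{e:1a} (by stationarity) and~\eqref{e:1c}. In both cases the probability is at most
\[
\xi=Cd(1+T)\exp\big(-c\min\{d,1/\eta\}\big).
\]
For simulated tempering, use the test function $\mathbf 1_{A'}(x)$. It is unchanged by temperature moves. Its variance is at least $2/(9M)$, and its Dirichlet form is at most $\xi$.

For parallel tempering, use the number of replicas in $A'$. It is unchanged by permutations. Its variance is at least $2/9$, and its Dirichlet form is at most $M^2\xi$. The variational formula for the gap completes the proof.
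\end{proof}

\end{document}
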